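\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\ve{{\varepsilon}}
\def\R{{\mathbb R}}
\def\cE{{\mathcal E}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}
\title{Saturation of the DSM with a complex regularization parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle\thispagestyle{empty}

\begin{abstract}
Suppose that $A$ is a linear operator with non-closed range in a complex
Hilbert space, $\|A\|\leq1$, $Ay=f$, $0\neq y\perp N(A)$, and
$\|f_\delta-f\|\leq\delta$. We ask how accurately the dynamical systems method (DSM)
\[
 \dot u_\delta(t)=-u_\delta(t)+(A^*A+a(t)I)^{-1}A^*f_\delta,\qquad u_\delta(0)=0,
\]
can recover $y$ if $a(t)$ is free to move in a sector $|\arg a|\leq\theta<\pi$.
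Whatever $a(t)$ and the stopping time are, the worst-case error is not
$o(\delta^{2/3})$ if $\theta<\pi/2$, and not $o(\delta^{4/5})$ if
$\theta=\pi/2$. If $\theta>\pi/2$ and the spectral measure of $y$ is not
singular, it is not $o(\delta|\ln\delta|^{1-\theta/\pi})$. Each of the three
orders is attained for sufficiently smooth $y$.

For every $\theta>\pi/2$ we construct one continuous function $a(t)$ for which
the DSM, stopped by the size of its residual, is of optimal order under all
source conditions $y=(A^*A)^\gamma v$, $\gamma>0$. For every $y$ it meets the
error bound of the best spectral cut-off up to a factor
$O(|\ln\delta|^{1-\theta/\pi})$. This exponent cannot be lowered, even in the class
of compact operators. By contrast, with Ramm's integral discrepancy principle the
worst-case error is not $o(\delta^{1/2})$ in any sector.
\end{abstract}

\section{Introduction.}\label{S:1}
Consider a solvable equation $Au=f$ with a bounded linear operator $A$ in a complex
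Hilbert space $H$. We scale it so that $\|A\|\leq1$, write $N(A)$ and $R(A)$ for
the null-space and the range, and call $y$ the solution orthogonal to $N(A)$. The data
are $\delta>0$ and an element $f_\delta$ with $\|f_\delta-f\|\leq\delta$. Put $T:=A^*A$,
$Q:=AA^*$, $T_a:=T+aI$, $Q_a:=Q+aI$.

Ramm \cite{R1} studies the following dynamical systems method (DSM), which we
start at the origin:
\be\label{e1}
 \dot u_\delta(t)=-u_\delta(t)+T_{a(t)}^{-1}A^*f_\delta,\qquad u_\delta(0)=0 .
\ee
Its solution is
\be\label{e2}
 u_\delta(t)=\int_0^te^{-(t-s)}T_{a(s)}^{-1}A^*f_\delta\,ds .
\ee
In \cite{R1} the function $a(t)$ is positive and decreases to zero, $\dot a/a\to0$, and the
stopping time is taken from the integral discrepancy principle
\be\label{e3}
 \int_0^te^{-(t-s)}|a(s)|\,\|Q_{a(s)}^{-1}f_\delta\|\,ds=c\delta .
\ee
Other stopping rules and discrete versions of \eqref{e1}, also with $a>0$,
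are treated in \cite{HR}, \cite{IR}, \cite{R2}.

By \eqref{e2}, the DSM averages the Tikhonov approximations $T_a^{-1}A^*f_\delta$
with positive weights. These approximations saturate: apart from trivial
cases their worst-case error is not $o(\delta^{2/3})$, and under Morozov's
principle it is not $o(\delta^{1/2})$ (see \cite{EHN}, \cite{G}, \cite{N}, and \cite{J}
for nonlinear equations). \emph{Can the average have a higher order of accuracy than
the elements which are averaged?} We show that it cannot if $a(t)>0$, and that it can
if $a(t)$ is allowed to be complex. The best order depends on the opening of the sector
\[
 \Sigma_\theta:=\{a\in\mathbb C:\ a\neq0,\ |\arg a|\leq\theta\},\qquad 0\leq\theta<\pi,
\]
in which $a(t)$ moves. A sector is the natural constraint, because
\be\label{e4}
 |1+x|\geq(1+|x|)\cos(\theta/2),\qquad x\in\Sigma_\theta\cup\{0\},
\ee
so that $\|T_a^{-1}\|\leq\|T_{|a|}^{-1}\|/\cos(\theta/2)$ for $a\in\Sigma_\theta$.

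There are well-known methods of higher order, such as iterated Tikhonov
regularization and the spectral cut-off \cite{EHN}. The closest to our question is
extrapolation \cite{HPR}, which combines Tikhonov approximations with weights of
both signs. Such weights are not available in \eqref{e2}. Complex parameters have been used
in other versions of the DSM to keep away from the spectrum \cite{RH}. It is also known that
the mean of $T_{ia}^{-1}$ and $T_{-ia}^{-1}$ is Tikhonov's regularizer for the
normal equation (see, e.g., \cite{KC}); this gives our upper bound for
$\theta=\pi/2$. In approximation theory, Borodin \cite{B} found that the density of sums
$\sum(\lambda+a_k)^{-1}$ in $L^p(0,\infty)$ depends on the sector which contains the $a_k$.
There the total weight is not restricted. We know of no earlier work on the best
order of accuracy of \eqref{e1} over all $a(t)$.

A \emph{$\theta$-schedule} is a measurable function
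$a:[0,\infty)\to\Sigma_\theta$ such that $1/a$ is bounded on bounded intervals.
For such a function $u_\delta(t)$ is defined by \eqref{e2}. We stop at the
smallest integer $t=t_\delta\geq0$ for which
\be\label{e5}
 \|Au_\delta(t)-f_\delta\|
 =\Big\|e^{-t}f_\delta+\int_0^te^{-(t-s)}a(s)Q_{a(s)}^{-1}f_\delta\,ds\Big\|\leq c\delta,
\ee
where $c>1$ is a constant. The essential difference from \eqref{e3} is that the norm
stands outside the integral. Let $E$ be the spectral measure of $T$, and put
\[
 \psi(\lambda):=\|E([0,\lambda])y\|,\qquad
 M(\delta):=\inf_{0<\lambda\leq1}\Big(\psi(\lambda)+\frac{\delta}{\sqrt\lambda}\Big).
\]
Thus $M(\delta)$ is the usual error bound for the spectral cut-off
$T^{-1}E((\lambda,1])A^*f_\delta$ at the level $\lambda$ which is best for the given $y$.

Our first theorem says that any sector wider than a half-plane removes the
saturation in the power scale.

\begin{theorem}\label{T:1}
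Let $\pi/2<\theta<\pi$. There is a bounded continuous $\theta$-schedule, depending
on $\theta$ only, such that for all $A$ with $\|A\|\leq1$, all $y\perp N(A)$, all data
$f_\delta$ and all $c>1$ the time $t_\delta$ in \eqref{e5} exists, and
$u_\delta:=u_\delta(t_\delta)$ has the following properties.

a) $\|u_\delta-y\|\to0$ as $\delta\to0$.

b) If $y=T^\gamma v$ with $\gamma>0$, then
\[
 \|u_\delta-y\|\leq C(\theta,c,\gamma)\,\|v\|^{\frac1{2\gamma+1}}\,\delta^{\frac{2\gamma}{2\gamma+1}} .
\]

c) For every $y$,
\be\label{e6}
 \|u_\delta-y\|\leq C(\theta,c)\,\big[\ln(e+\|f\|/\delta)\big]^{1-\theta/\pi}M(\delta).
\ee
\end{theorem}

The order in b) is the optimal one on these source sets \cite{EHN}.

In the lower bounds we let the schedule and the stopping time depend on
everything, including $y$ and the noise. Define
\be\label{e7}
 \cE_\theta(\delta):=\sup_{\|f_\delta-f\|\leq\delta}\ \inf_{a,\,t}\ \|u_\delta(t)-y\|,
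\ee
where the infimum is over all $\theta$-schedules $a$ and all $t\geq0$, and let
\[
 \omega_\theta(\delta):=
 \begin{cases}
  \delta^{2/3},& 0\leq\theta<\pi/2,\\
  \delta^{4/5},& \theta=\pi/2,\\
  \delta\,|\ln\delta|^{1-\theta/\pi},& \pi/2<\theta<\pi .
 \end{cases}
\]

\begin{theorem}\label{T:2}
Assume that $R(A)$ is not closed and $y\neq0$. If $\theta>\pi/2$, assume also that
the measure $\|E(\cdot)y\|^2$ is not singular with respect to Lebesgue measure. Then
\be\label{e8}
 \limsup_{\delta\to0}\frac{\cE_\theta(\delta)}{\omega_\theta(\delta)}>0 .
\ee
Conversely, a schedule depending on $\theta$ only and a stopping time determined by
$A$, $\delta$, $f_\delta$ give the error $O(\omega_\theta(\delta))$ in each of the
following cases: $\theta<\pi/2$ and $y\in R(T)$; $\theta=\pi/2$ and $y\in R(T^2)$;
$\theta>\pi/2$ and $\psi(\lambda)=0$ for some $\lambda>0$.
\end{theorem}

\begin{remark}\label{R:1}
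If $A$ is a convolution with a Gaussian in $L^2(\R)$, then the spectral assumption
holds for every $y\neq0$, and the third order is attained for band-limited $y$.
The assumption cannot simply be dropped. Let $\theta>\pi/2$ and
$Ty=\lambda_0y$, $\lambda_0>0$. The numbers $a_\pm=\lambda_0|\cos\theta|e^{\pm i\theta}$ satisfy
$\re\frac{a_\pm}{a_\pm+\lambda_0}=0$. If they get equal weights in \eqref{e2} and
$t=|\ln\delta|$, the error is $O(\delta)$.
\end{remark}

For $\theta>\pi/2$ the bound \eqref{e8} does not apply to compact operators.
The next theorem shows that the logarithmic factor in \eqref{e6} is needed for them too.

\begin{theorem}\label{T:3}
Let $\pi/2<\theta<\pi$ and $d>0$. Let $(h_j)_{j\geq1}$ be an orthonormal basis of $H$,
$Ah_j=j^{-d}h_j$, and $y=\sum_je^{-j}h_j$. Then $M(\delta)=O(\delta|\ln\delta|^d)$, while
\[
 \limsup_{\delta\to0}\frac{\cE_\theta(\delta)}{\delta\,|\ln\delta|^{d+1-\theta/\pi}}>0 .
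\]
\end{theorem}

Finally, the gain in accuracy is lost if the norm stays inside the integral.

\begin{theorem}\label{T:4}
Let $0\leq\theta<\pi$ and $c>0$. Assume that $R(A)$ is not closed and $y\neq0$.
Define $\cE^*_\theta(\delta)$ by \eqref{e7}, with the infimum restricted to the pairs
$(a,t)$ for which the integral in \eqref{e3} is at most $c\delta$. Then
$\limsup_{\delta\to0}\delta^{-1/2}\cE^*_\theta(\delta)>0$.
\end{theorem}

All four theorems are proved in Section~\ref{S:2}. The main steps are
Lemma~\ref{L:1}, which writes a filter with superexponential decay as a positive
average of Tikhonov filters, and Lemma~\ref{L:4}, which limits the decay of any such
average. The passage from filter estimates to Theorem~\ref{T:1} follows the
standard analysis of the discrepancy principle (\cite{V}, \cite{EHN}). The test data in
Lemma~\ref{L:3} are of the kind used in the classical saturation theorems (\cite{G},
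\cite{N}). Our results concern accuracy only; we make no claim about computational cost.

\section{Proofs.}\label{S:2}
With a schedule $a$ and a time $t$ we associate the \emph{residual function}
\be\label{e9}
 r(\lambda):=e^{-t}+\int_0^te^{-(t-s)}\frac{a(s)}{a(s)+\lambda}\,ds
 =\int\frac{d\mu(x)}{1+\lambda x}.
\ee
Here $\mu$ is a probability measure on $\Sigma_\theta\cup\{0\}$: it is the image of
$e^{-(t-s)}ds$ under $x=1/a(s)$, plus the mass $e^{-t}$ at $x=0$. By \eqref{e2},
$u_\delta(t)=g(T)A^*f_\delta$ with $\lambda g(\lambda)=1-r(\lambda)$. Hence
$f_\delta-Au_\delta(t)=r(Q)f_\delta$, which is the equality in \eqref{e5}, and
\be\label{e10}
 \|u_\delta(t)-y\|\leq\|r(T)y\|+\delta\sup_{0<\lambda\leq1}\frac{|1-r(\lambda)|}{\sqrt\lambda}.
\ee
For $\pi/2<\theta<\pi$ we use the notation
\[
 \alpha:=\pi-\theta,\qquad \kappa:=\frac\pi{2\alpha},\qquad\sigma:=\frac\pi{2\theta},
 \qquad S:=\{\lambda\neq0:\ |\arg\lambda|<\alpha\}.
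\]
Then $\kappa>1$, $\frac12<\sigma<1$ and $\frac1{2\kappa}=1-\frac\theta\pi$. Powers are
principal values, and $C$ denotes various positive constants.

Let $\Gamma:=\{1+se^{\pm i\theta}:s\geq0\}$, and
\[
 F(\zeta):=\exp\big(1-\zeta-(1+\zeta)^\kappa\big),\qquad\re\zeta>-1 .
\]

\begin{lemma}\label{L:1}
Let $\pi/2<\theta<\pi$. There are $\ve\in(0,\frac12]$ and a probability measure $\nu$
without atoms, whose support is $\Gamma$, such that
\be\label{e11}
 \int_\Gamma\frac{z}{z+\lambda}\,d\nu(z)=\rho(\lambda):=\frac{2F(\ve\lambda)}{2+\lambda},
 \qquad\lambda\geq0 .
\ee
\end{lemma}

The idea is to sweep the unit mass at $z=2$ onto $\Gamma$. This leaves the
filter $\frac2{2+\lambda}$ unchanged and puts a mass of order $\ve^\sigma$ at distances
of order $1/\ve$. Inserting the factor $F(\ve\lambda)$ changes the filter only by
$O(\ve)$. Since $\sigma<1$, the swept measure is large enough to absorb the correction.

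\begin{proof}[Proof of Lemma~\ref{L:1}]
Fix $\beta:=(1+\sigma)/2$. In this proof $C$ depends on $\theta$ only.
For $w>0$ the function $\zeta\mapsto(w+e^\zeta)^{-1}$ is bounded and holomorphic in the
strip $|\im\zeta|\leq\theta$. Poisson's formula for this strip at $\zeta=0$ reads
\be\label{e12}
 \frac1{w+1}=\int_\R\re\frac1{w+e^{s+i\theta}}\;p_0(s)\,ds,\qquad
 p_0(s):=\frac{\sigma}{\pi\cosh\sigma s},
\ee
and $\int_\R p_0\,ds=1$.

Since $F(0)=1$, the function $G(\zeta):=(1-F(\zeta))/\zeta$ is holomorphic for
$\re\zeta>-1$. If $\zeta+\frac12\in\overline S$, then $1+\zeta\in S$, so
$\re(1+\zeta)^\kappa\geq0$ and $|F(\zeta)|\leq e^{1-\re\zeta}$. As $\alpha<\pi/2$, the
functions $F,F',F''$ decay exponentially on this set, and therefore
\be\label{e13}
 |G^{(j)}(\zeta)|\leq C(1+|\zeta|)^{-1-j},\qquad j=0,1,2,\quad\zeta+\tfrac12\in\overline S .
\ee
For $0<\ve\leq\frac12$ define
\[
 D(\tau):=\frac{2\ve w}{w+1}\,G\big(\ve(w-1)\big),\qquad w=e^\tau,\quad|\im\tau|\leq\alpha .
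\]
This function is holomorphic in a neighbourhood of the closed strip and real on $\R$. The point
$\zeta=\ve(w-1)$ satisfies $\zeta+\frac12\in\overline S$ and
$1+|\zeta|\geq\frac12(1+\ve|w|)$. Since $\frac d{d\tau}=w\frac d{dw}$ and $\re w>0$,
estimate \eqref{e13} gives
\[
 |D^{(j)}(\tau)|\leq C\,\frac{\ve\min(1,|w|)}{1+\ve|w|},\qquad j=0,1,2 .
\]
Consequently
\be\label{e14}
 \int_\R|D^{(j)}(s\pm i\alpha)|\,e^{\beta|s|}\,ds\leq C\ve^{1-\beta},\qquad j=0,1,2,
\ee
and the Fourier transform $\widehat D(\xi):=\int_\R D(s)e^{-i\xi s}ds$ is holomorphic for
$|\im\xi|<1$. Move the line of integration to $\im\tau=-\alpha$ if $\re\xi\geq0$, and
to $\im\tau=\alpha$ otherwise. Applying \eqref{e14} directly and after two
integrations by parts, we get
\be\label{e15}
 |\widehat D(\xi)|\leq C\ve^{1-\beta}\,\frac{e^{-\alpha|\re\xi|}}{1+|\xi|^2},
 \qquad|\im\xi|\leq\beta .
\ee

Now put
\[
 q(s):=\frac1{2\pi}\int_\R\Phi(\xi)\widehat D(\xi)e^{i\xi s}\,d\xi,\qquad
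 \Phi(\xi):=\frac{i\sinh\pi\xi}{\pi\cosh\theta\xi}.
\]
In the strip $|\im\xi|\leq\beta$ the only poles of $\Phi$ are the simple poles
$\pm i\sigma$, and away from them $|\Phi(\xi)|\leq Ce^{\alpha|\re\xi|}$. By \eqref{e15},
$q$ is well defined and continuous. It is real, because
$\Phi(-\xi)=\overline{\Phi(\xi)}$ on $\R$. Move the line of integration to
$\im\xi=\beta$ if $s\geq0$, and to $\im\xi=-\beta$ if $s<0$. By \eqref{e15}, the residue
contributes at most $C\ve^{1-\beta}e^{-\sigma|s|}$, and the new integral at most
$C\ve^{1-\beta}e^{-\beta|s|}$. Thus
\be\label{e16}
 |q(s)|\leq C\ve^{1-\beta}p_0(s),\qquad s\in\R .
\ee
In particular $q\in L^1(\R)$, $\widehat q=\Phi\widehat D$, and $\int_\R q\,ds=0$, since
$\Phi(0)=0$.

Let $\ell(\tau):=(1+e^{-\tau})^{-1}$ and
$k(\tau):=\frac12[\ell(\tau+i\theta)+\ell(\tau-i\theta)]$. The logistic density $\ell'$
has the Fourier transform $\pi\xi/\sinh\pi\xi$, and $\ell$ is holomorphic for
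$|\im\tau|<\pi$. So
\[
 \widehat{k'}(\xi)=\frac{\pi\xi\cosh\theta\xi}{\sinh\pi\xi},\qquad
 \widehat{k'}\,\widehat q=i\xi\widehat D .
\]
Hence $(k*q)'=D'$ on $\R$. Both $k*q$ and $D$ vanish at $-\infty$, so $k*q=D$. After division
by $w=e^\tau$ this becomes
\be\label{e17}
 \int_\R\re\frac1{w+e^{s+i\theta}}\;q(s)\,ds=\frac{2\ve\,G(\ve(w-1))}{w+1},\qquad w>0 .
\ee

By \eqref{e16} we can fix $\ve$ so small that $p:=p_0+q$ is positive on $\R$. Then $p$ is a
probability density. Let $\nu$ be the half-sum of the images of $p(s)ds$ under the
two maps $s\mapsto1+e^{s\pm i\theta}$. Adding \eqref{e12} and \eqref{e17} with
$w=1+\lambda$, we find
\[
 \int_\Gamma\frac{\lambda\,d\nu(z)}{z+\lambda}
 =\frac{\lambda+2(1-F(\ve\lambda))}{2+\lambda}=1-\rho(\lambda),
\]
and \eqref{e11} follows.
\end{proof}

We now turn the measure $\nu$ into a schedule. Put $X_n:=n^{1/\kappa}$, $n=0,1,\dots$

\begin{lemma}\label{L:2}
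Let $\pi/2<\theta<\pi$. There are a bounded continuous $\theta$-schedule and constants
$b\in(0,\frac14]$ and $C$, all depending on $\theta$ only, such that the residual functions
$r_n$ at the times $t=n$ satisfy, for $0\leq\lambda\leq1$,
\be\label{e18}
 0<r_n(\lambda)\leq1,\qquad1-r_n(\lambda)\leq C\sqrt{X_n\lambda},
\ee
\be\label{e19}
 r_n(\lambda)\leq2e^{-bn\lambda^\kappa}.
\ee
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:2}]
The curve $\Gamma$ is homeomorphic to $\R$, and the distribution function of $\nu$ along
$\Gamma$ is continuous and strictly increasing. So there is a homeomorphism
$z:(0,1)\to\Gamma$ which carries the measure $e^sds/(e-1)$ to $\nu$, and
$|z(s)|\to\infty$ at both ends of the interval. Define $a(n):=1$ for $n=0,1,\dots$, and
\be\label{e20}
 \frac1{a(n-1+s)}:=1+\frac{X_n}{z(s)},\qquad0<s<1,\quad n\geq1 .
\ee
The set $\Sigma_\theta$ is mapped into itself by inversion, by multiplication by positive numbers,
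and by addition of positive numbers. Hence $\Gamma\subset\Sigma_\theta$ and $a(t)\in\Sigma_\theta$. The
function $a$ is continuous, and it is bounded by \eqref{e4}. In each unit of time
it runs once around a closed curve made of two circular arcs.

From \eqref{e9} we get $r_0=1$ and
\be\label{e21}
 r_n=e^{-1}r_{n-1}+(1-e^{-1})\rho_n,
\ee
where, by \eqref{e11},
\[
 \rho_n(\lambda)=\int_\Gamma\frac{d\nu(z)}{1+\lambda+\lambda X_n/z}
 =\frac1{1+\lambda}\,\rho\Big(\frac{X_n\lambda}{1+\lambda}\Big).
\]
Since $(1+s)^\kappa\geq1+s^\kappa$ for $s\geq0$, we have
$0<\rho(\lambda)\leq e^{-(\ve\lambda)^\kappa}$. Also $1-\rho(\lambda)\leq C\lambda$,
because $\rho$ is smooth and $\rho(0)=1$. Thus $0<r_n\leq1$ and
$1-r_n\leq\min(1,CX_n\lambda)$, which gives \eqref{e18}.

Let $b:=(\ve/2)^\kappa$. Then $\rho_j(\lambda)\leq e^{-bj\lambda^\kappa}$ on $[0,1]$, and
\eqref{e21} yields
\[
 r_n(\lambda)\leq\sum_{j=0}^ne^{-(n-j)}e^{-bj\lambda^\kappa}
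 \leq\frac{e^{-bn\lambda^\kappa}}{1-e^{-3/4}}\leq2e^{-bn\lambda^\kappa}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:1}]
Take the schedule from Lemma~\ref{L:2}. For $n\geq1$ and $0\leq\lambda\leq1$, estimate
\eqref{e19} gives $r_{n-1}(\lambda)\leq3e^{-b(X_n\lambda)^\kappa}$. In particular,
\be\label{e22}
 (X_n\lambda)^m\,r_{n-1}(\lambda)\leq C(\theta,m)\qquad\hbox{for every }m>0 .
\ee
By \eqref{e22} with $m=\frac12$ and $m=1$, the functions
$\sqrt{X_n\lambda}\,r_{n-1}(\lambda)$ are uniformly bounded and tend to zero pointwise. So
\be\label{e23}
 \eta_n:=\sqrt{X_n}\,\|Ar_{n-1}(T)y\|\to0\qquad\hbox{as }n\to\infty .
\ee
The residual $\|r_n(Q)f_\delta\|$ differs from $\|Ar_n(T)y\|$ by at most $\delta$. Since
$c>1$, the time $t_\delta$ exists. From now on $n:=t_\delta$. Then
$\|Ar_n(T)y\|\leq(c+1)\delta$. Splitting $r_n(T)y$ at a spectral level $\lambda>0$ and using
\eqref{e10} and \eqref{e18}, we obtain
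\be\label{e24}
 \|u_\delta-y\|\leq\psi(\lambda)+\frac{(c+1)\delta}{\sqrt\lambda}+C\delta\sqrt{X_n}.
\ee
The last term vanishes if $n=0$. In estimating it we may therefore assume that $n\geq1$,
and then
\be\label{e25}
 (c-1)\delta<\|Ar_{n-1}(T)y\| .
\ee

a) Since $y\perp N(A)$, the first two terms in \eqref{e24} with $\lambda=\delta$ tend to
zero. By \eqref{e25}, for any fixed $N$,
\[
 \delta\sqrt{X_n}\leq\delta\sqrt{X_N}+(c-1)^{-1}\sup_{j>N}\eta_j .
\]
Let first $\delta\to0$ and then $N\to\infty$, and use \eqref{e23}.

b) We may assume $v\neq0$. From \eqref{e25} and \eqref{e22} we get
$\delta\leq C\|v\|X_n^{-\gamma-1/2}$, that is, $X_n\leq C/\lambda$ for
$\lambda:=(\delta/\|v\|)^{2/(2\gamma+1)}$. Insert this $\lambda$ in \eqref{e24} and use
$\psi(\lambda)\leq\lambda^\gamma\|v\|$.

c) Fix $\lambda\in(0,1]$ and put
\[
 M:=\psi(\lambda)+\frac\delta{\sqrt\lambda},\qquad
 c':=\min\Big(1,\frac{c-1}2\Big),\qquad\lambda':=\Big(\frac{c'\delta}M\Big)^2 .
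\]
Then $\lambda'\leq\lambda$ and $\|AE([0,\lambda'])y\|\leq\sqrt{\lambda'}\,M=c'\delta$.
Splitting $y$ in \eqref{e25} at the level $\lambda'$, we get
\[
 \tfrac12(c-1)\delta\leq3e^{-b(X_n\lambda')^\kappa}\|f\| .
\]
Hence $X_n\lambda'\leq C[\ln(e+\|f\|/\delta)]^{1/\kappa}$, and so
$\delta\sqrt{X_n}\leq C[\ln(e+\|f\|/\delta)]^{1/(2\kappa)}M$. Substitute this in
\eqref{e24} and take the infimum over $\lambda$.
\end{proof}

We pass to the lower bounds. The next lemma reduces all of them to one property of the
residual functions. In it, $\cE(\delta)$ is defined by \eqref{e7} with the infimum taken
over some set of \emph{admissible} pairs $(a,t)$, which may depend on $\delta$ and $f_\delta$.

\begin{lemma}\label{L:3}
Assume that $R(A)$ is not closed. Let $\omega(\delta)$ and $\delta/\omega(\delta)$ be
positive, continuous and increasing for small $\delta>0$, and let
$\delta/\omega(\delta)\to0$ as $\delta\to0$. Fix $K\geq1$ and put
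$\lambda_\delta:=K(\delta/\omega(\delta))^2$. Suppose that for all small $\delta$, all $f_\delta$
and all admissible pairs, the inequality
\be\label{e26}
 \|r(T)E((\lambda_\delta,1])y\|\leq\omega(\delta)
\ee
implies
\be\label{e27}
 |r(\lambda)|\leq\tfrac12\qquad\hbox{for }\ \lambda_\delta/2\leq\lambda\leq\lambda_\delta .
\ee
Then $\limsup_{\delta\to0}\cE(\delta)/\omega(\delta)\geq\eta:=1/(4\sqrt K)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:3}]
Suppose, to the contrary, that $\cE(\delta)<\eta\omega(\delta)$ for all small $\delta$. As
$R(A)$ is not closed, the spectrum of $T$ accumulates at zero. So there are arbitrarily
small $\delta$ for which $P:=E([\lambda/2,\lambda])\neq0$, where $\lambda:=\lambda_\delta$.
Choose $v=Pv$ with $\|v\|=\delta/\sqrt\lambda=4\eta\omega(\delta)$, and let
$f_\delta:=A(y+v)$. Then $\|f_\delta-f\|\leq\delta$, and for some admissible pair the element
\[
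 u_\delta(t)-y=(I-r(T))v-r(T)y
\]
has norm less than $\eta\omega(\delta)$. Applying $E((\lambda,1])$ to it we get
\eqref{e26}, and hence \eqref{e27}. Applying $P$ we then get
$\eta\omega(\delta)>\frac12\|v\|-\frac12\psi(\lambda)$, that is,
\[
 \delta':=\sqrt\lambda\,\psi(\lambda)>\delta/2 .
\]

The number $\delta'\leq\sqrt\lambda\,\|y\|$ is small together with $\delta$. The data
$f_{\delta'}:=AE((\lambda,1])y$ satisfy $\|f_{\delta'}-f\|\leq\delta'$. For these data every
solution of \eqref{e1} stays in the range of $E((\lambda,1])$, so
$\cE(\delta')\geq\psi(\lambda)=\delta'/\sqrt\lambda$. By the monotonicity assumptions,
\[
 \frac1{\sqrt\lambda}<\eta\,\frac{\omega(\delta')}{\delta'}
 \leq\eta\,\frac{\omega(\delta/2)}{\delta/2}
 \leq2\eta\,\frac{\omega(\delta)}\delta=\frac1{2\sqrt\lambda},
\]
which is impossible.
\end{proof}

For $\theta>\pi/2$ we shall deduce \eqref{e27} from a version of the two-constants theorem.
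The function $r$ is holomorphic in $S$, but it need not be bounded there, and passing to a smaller
sector would spoil the exponent $\kappa$. We get around this by using the positivity of $\mu$. Below
$|B|$ is the Lebesgue measure of a set $B\subset\R$.

\begin{lemma}\label{L:4}
Let $\pi/2<\theta<\pi$, $0<\lambda_1<1$, and $r(\lambda)=\int(1+\lambda x)^{-1}d\mu(x)$, where
$\mu$ is a probability measure on $\Sigma_\theta\cup\{0\}$. Suppose that
$|r|\leq\sqrt\delta<1$ on a compact set $B\subset[\lambda_1,1]$ such that $|B|>0$ and
\be\label{e28}
 \frac1{|B|}\int_B\ln\frac1{|\lambda-s|}\,ds\leq C_0\qquad\hbox{for all }\lambda\in B .
\ee
Then, with $C=C(\theta,\lambda_1,C_0)$,
\be\label{e29}
 |r(\lambda)|\leq C\exp\big(-C^{-1}\lambda^\kappa|\ln\delta|\big),\qquad0<\lambda<\lambda_1 .
\ee
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:4}]
Write $r=r^++r^-+r^0$, where $r^\pm$ is the integral over the set
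$\alpha\leq\pm\arg x\leq\theta$, and $r^0$ is the integral over the remaining $x$, including $x=0$.
These functions are holomorphic in $S$. Let $\lambda\in S$. If
$\alpha\leq\arg x\leq\theta$, then $0<\arg(\lambda x)<\pi$. Hence $\im r^+\leq0$, and in the same way
$\im r^-\geq0$. It follows that $|1\pm ir^\pm|\geq\max(1,|r^\pm|)$. For the remaining $x$ we have
$\lambda x\in\Sigma_{2\alpha}\cup\{0\}$, so $|r^0|\leq1/\cos\alpha$ by \eqref{e4}. Therefore
\[
 W:=\frac{r}{(2+1/\cos\alpha)(1+ir^+)(1-ir^-)}
\]
is holomorphic in $S$, and $|W|\leq\min(1,|r|)$. On the positive axis
$|r^\pm|\leq1/\cos(\theta/2)$, so there $|r|\leq C|W|$.

Consider the Green potential
\[
 V(\lambda):=\frac1{|B|}\int_B\ln\Big|\frac{\lambda^\kappa+s^\kappa}{\lambda^\kappa-s^\kappa}\Big|\,ds .
\]
It is continuous in $\overline S$ and harmonic in $S\setminus B$, and it vanishes on
$\partial S$ and at infinity. For $\lambda,s\in B$ we have
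$|\lambda^\kappa-s^\kappa|\geq\lambda_1^{\kappa-1}|\lambda-s|$. So \eqref{e28} gives
$V\leq C_1$ on $B$, with $C_1=C_1(\theta,\lambda_1,C_0)>0$. The function
\[
 \ln|W|+\frac{|\ln\delta|}{2C_1}\,V
\]
is subharmonic in $S\setminus B$, and its upper limits on $\partial S$, on $B$ and at infinity
are nonpositive. By the maximum principle it is nonpositive. For $0<\lambda<\lambda_1$
the integrand in $V$ is at least $2(\lambda/s)^\kappa\geq2\lambda^\kappa$, and
\eqref{e29} follows.
\end{proof}

In the three remaining proofs the constants $C$ do not depend on $K$, $\delta$, $f_\delta$,
$a$ or $t$. How small $\delta$ has to be may depend on $K$.

\begin{proof}[Proof of Theorem~\ref{T:2}]
To prove \eqref{e8}, we apply Lemma~\ref{L:3} with $\omega=\omega_\theta$, all pairs being
admissible. Assume \eqref{e26}. We have to derive \eqref{e27} for a large fixed $K$.

Let first $\theta\leq\pi/2$. Put $j:=1$ if $\theta<\pi/2$ and $j:=2$ if $\theta=\pi/2$,
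so that $\omega^{1/j}=(\delta/\omega)^2=\lambda_\delta/K$. Let
$m:=\int(1+|x|)^{-1}d\mu(x)$. For $0\leq\lambda\leq1$,
\[
 \re\frac1{1+\lambda x}\geq\frac{1+\lambda|x|\cos\theta}{(1+\lambda|x|)^2}
 \geq\max\Big(\frac{\cos\theta}{1+|x|},\ \frac1{(1+|x|)^2}\Big).
\]
Integrating, and using the Cauchy inequality if $j=2$, we get $\re r\geq m^j/C$ on $[0,1]$. Fix
$\lambda_1>0$ such that $y_1:=E((\lambda_1,1])y\neq0$. For small $\delta$ we have
$\lambda_\delta<\lambda_1$, and \eqref{e26} gives $m^j\|y_1\|\leq C\omega$. Thus
$m\leq C\lambda_\delta/K$. On the other hand, by \eqref{e4},
\be\label{e30}
 \frac1{|1+\lambda x|}\leq\frac{C}{\lambda(1+|x|)},\qquad0<\lambda\leq1,\quad x\in\Sigma_\theta\cup\{0\},
\ee
an estimate valid for every $\theta<\pi$. So $|r(\lambda)|\leq Cm/\lambda\leq C/K$ for
$\lambda_\delta/2\leq\lambda\leq\lambda_\delta$, and \eqref{e27} holds if $K$ is large.

Let now $\theta>\pi/2$, so that $\lambda_\delta=K|\ln\delta|^{-1/\kappa}$. By the
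assumption on $y$, there are $\lambda_1>0$, $c_0>0$ and a Borel set $B_0\subset(\lambda_1,1]$ with
$|B_0|>0$, on which $\|E(\cdot)y\|^2$ dominates $c_0$ times Lebesgue measure. For
small $\delta$, \eqref{e26} gives $c_0\int_{B_0}|r|^2d\lambda\leq\omega^2$. Put
\[
 B:=\{\lambda\in[\lambda_1,1]:\ |r(\lambda)|\leq\sqrt\delta\}.
\]
Then $|B_0\setminus B|\leq\omega^2/(c_0\delta)\to0$. Thus $|B|\geq|B_0|/2$ for small $\delta$,
and \eqref{e28} holds with $C_0=4/|B_0|$. By \eqref{e29},
$|r|\leq C\exp(-C^{-1}(K/2)^\kappa)$ on $[\lambda_\delta/2,\lambda_\delta]$. Again
\eqref{e27} holds if $K$ is large. This proves \eqref{e8}.

It remains to show that the three orders are attained. If $\theta>\pi/2$ and $\psi$ vanishes near
zero, then $M(\delta)=O(\delta)$, and we use \eqref{e6}. If $\theta<\pi/2$, let
$a(t):=1/n$ on $[n-1,n)$. If $\theta=\pi/2$, divide $[n-1,n)$ into two intervals of equal
measure $e^sds$, and let $a(t):=i/n$ on one of them and $a(t):=-i/n$ on the other. In the last two
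cases \eqref{e21} holds with $\rho_n(\lambda)=(1+(n\lambda)^j)^{-1}$, where $j$ is as above.
Hence, on $[0,1]$,
\[
 0\leq1-r_n(\lambda)\leq\sqrt{n\lambda},\qquad
 0\leq\lambda^jr_n(\lambda)\leq e^{-n}+\sum_{l=1}^ne^{-(n-l)}l^{-j}\leq Cn^{-j}.
\]
For $y\in R(T^j)$, estimate \eqref{e10} gives
$\|u_\delta(n)-y\|\leq Cn^{-j}+\delta\sqrt n$. With
$n=\lceil\delta^{-2/(2j+1)}\rceil$ this is $O(\omega_\theta(\delta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:3}]
Let $L:=|\ln\delta|$. We have $\psi(j^{-2d})\leq Ce^{-j}$, and the choice $j=\lceil L\rceil$
gives $M(\delta)=O(\delta L^d)$.

For the lower bound we apply Lemma~\ref{L:3} with $\omega:=\delta L^{d+1/(2\kappa)}$, so that
$\lambda_\delta=KL^{-2d-1/\kappa}$. Assume \eqref{e26}, and put $J:=\lfloor L/8\rfloor$. For small
$\delta$ the eigenvalues $j^{-2d}$, $J<j\leq2J$, exceed $\lambda_\delta$. Hence the
function $\tilde r(\lambda):=r(J^{-2d}\lambda)$ satisfies
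\[
 |\tilde r(s_j)|\leq e^{2J}\omega\leq\delta^{-1/4}\omega=o(\sqrt\delta),\qquad
 s_j:=(J/j)^{2d},\quad J<j\leq2J .
\]
This function has the form required in Lemma~\ref{L:4}, and
$|\tilde r'(\lambda)|\leq C/\lambda$ for $\lambda>0$ by \eqref{e4}. So, for small $\delta$,
we have $|\tilde r|\leq\sqrt\delta$ on the set
\[
 B:=\bigcup_{J<j\leq2J}[s_j-\delta,s_j]\subset[\lambda_1,1],\qquad\lambda_1:=4^{-d}/2 .
\]
The distance between the intervals with numbers $j\neq j'$ is at least $|j-j'|/(CJ)$.
For $\lambda\in B$ we treat separately the interval which contains $\lambda$, and find
\[
 \frac1{|B|}\int_B\ln\frac1{|\lambda-s|}\,ds
 \leq\frac{L+2}J+\frac2J\sum_{l=1}^J\ln\frac{CJ}l\leq C_0,
\]
where $C_0$ depends on $d$ only. Thus \eqref{e29} holds for $\tilde r$. If
$\lambda_\delta/2\leq\lambda\leq\lambda_\delta$ and $\delta$ is small, then
$KL^{-1/\kappa}/C\leq J^{2d}\lambda<\lambda_1$, and therefore
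$|r(\lambda)|\leq C\exp(-K^\kappa/C)$. For large $K$ this gives \eqref{e27}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:4}]
We apply Lemma~\ref{L:3} with $\omega:=\sqrt\delta$, so that $\lambda_\delta=K\delta$. The
admissible pairs are those named in the theorem. For $x=1/a$ we have
\[
 |a|\,\|Q_a^{-1}f_\delta\|=\|(I+xQ)^{-1}f_\delta\|\geq\frac{\|f_\delta\|}{1+|x|}.
\]
Since $f\neq0$, for small $\delta$ every admissible pair satisfies
$\int_{x\neq0}(1+|x|)^{-1}d\mu(x)\leq C\delta$. By \eqref{e9} and \eqref{e30},
\[
 |r(\lambda)-e^{-t}|\leq C\delta/\lambda,\qquad0<\lambda\leq1 .
\]
Fix $\lambda_1>0$ with $y_1:=E((\lambda_1,1])y\neq0$. If \eqref{e26} holds and $\delta$ is small, then
$e^{-t}\|y_1\|\leq\sqrt\delta+C\delta$, so $e^{-t}\leq\frac14$. Hence
$|r|\leq\frac14+C/K$ on $[\lambda_\delta/2,\lambda_\delta]$, and \eqref{e27} holds for large $K$.
\end{proof}

\begin{remark}\label{R:2}
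The schedule \eqref{e20} returns to the value $1$ at every integer time. Parts a) and b)
of Theorem~\ref{T:1} also hold for a piecewise continuous $\theta$-schedule with $a(t)\to0$.
To obtain it, replace the summand $1$ on the right side of \eqref{e20} by $\sqrt{X_n}$. Then
\[
 \rho_n(\lambda)=\frac1{1+\sqrt{X_n}\,\lambda}\;
 \rho\Big(\frac{X_n\lambda}{1+\sqrt{X_n}\,\lambda}\Big)
 \leq e^{-bn\lambda^\kappa}+e^{-b\sqrt n},
\]
and the proof of Lemma~\ref{L:2} gives \eqref{e18} and
$r_n\leq2e^{-bn\lambda^\kappa}+2e^{-b\sqrt n}$. This implies \eqref{e22}, and the proofs of a)
and b) use only \eqref{e18} and \eqref{e22}.
\end{remark}

\begin{remark}\label{R:3}
The condition $\dot a/a\to0$ of \cite{R1} excludes the cancellation on which
Theorem~\ref{T:1} rests. Let $a$ be a $C^1$ $\theta$-schedule satisfying this condition, and put
$\chi:=a(t)/(a(t)+\lambda)$. By \eqref{e4}, $|\dot\chi/\chi|\leq C|\dot a/a|$. The ratio
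$Z:=r/\chi$ solves the equation $\dot Z=1-Z-(\dot\chi/\chi)Z$, so $Z\to1$ as
$t\to\infty$, uniformly for $0\leq\lambda\leq1$. Thus the residual function of such a DSM is
asymptotically that of a single Tikhonov approximation.
\end{remark}

\end{document}
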